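# HOW WELL DO COVARIANCES PREDICT A ROBUST SCATTER MATRIX? SHARP BOUNDS UNDER A VARIANCE PROFILE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the regularized robust scatter matrix of $n$ independent concentrated vectors of dimension $p\asymp n$. Their entries are multiplied by an arbitrary variance profile, bounded below but not above. For centered data and stable weight functions with a corner, such as Huber's, we find up to constants the least worst-case error with which the covariances can predict its Stieltjes transform at the regularization parameter. The answer is the value of an explicit convex program. The lower bound comes from two Lipschitz images of a Gaussian vector with equal covariances, and the deterministic equivalent of Louart and Couillet attains it. Heavy-tailed scalings of the data and of the coordinates turn out to have different error exponents. We also characterize, with or without a corner, the profiles for which consistent prediction is possible.

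***Index Terms*—** Scatter matrix, concentration of measure, variance profile, minimax lower bound.

## 1. INTRODUCTION

For data $x_1,\dots,x_n\in\mathbb R^p$, a weight function $u$ and $\gamma>0$, the regularized version of Maronna's scatter matrix [3] solves
$$\hat C=\frac1n\sum_{i=1}^n u\Big(\frac1n x_i^T(\hat C+\gamma I_p)^{-1}x_i\Big)x_ix_i^T .$$
Louart and Couillet [1] describe its spectrum when $x_i=\sqrt{\tau_i}\,w_i$, where the $w_i$ are concentrated and the scales $\tau_i$ may be heavy-tailed. Their prediction uses only the scales and the second moments of the $w_i$. The journal version [2] obtains an error of order $n^{-1/2}$ under the added condition $\frac1n\sum\tau_i=O(1)$. The weights of related estimators are studied non-asymptotically in [4]. For sample covariance matrices, equivalents are known under bounded variance profiles [5] and, with explicit errors, under heterogeneous second moments [6].

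The last paragraph of [1] proposes two extensions: scaling the coordinates, and multiplying the entries by a variance profile. We determine how far these can go. Our model is
$$x_{ij}=\sqrt{\tau_{ij}}\,w_{ij},$$
where $i$ indexes the data and $j$ the coordinates. To each profile we attach a number $\chi(\tau)$. For centered data and weights with a corner, the equivalent of [1] has error $O(\chi/n)$, and no function of the covariances does better in the worst case.

For instance, scales with a Pareto tail of index $\alpha$ give the following optimal errors:

- $n^{-\min(1/2,\ \alpha)}$ when they act on the data, for $\alpha\ne\frac12$;
- $n^{-\min(1/2,\ \alpha/(1+\alpha))}$ when they act on the coordinates, for $\alpha\neq1$.

We also show that Corollary 1 of [1], which puts no upper bound on the scales, fails as stated. The theorem of [2] is not affected.

Our examples let one latent variable modulate the amplitude of many coordinates. This is a known way to break Gaussian universality, see [7] and [8, Section 7]. What is new is to find the most harmful modulation that concentration allows, and to prove by duality that nothing worse can happen.

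## 2. THE FRAMEWORK AND THE MAIN RESULTS

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator (or Euclidean), Frobenius and nuclear norms.

**Assumption 1.** *$K^{-1}\le p/n\le K$, and the profile is deterministic with $\tau_{ij}\ge1$.*

A random profile independent of the $w_i$ is handled by conditioning.

**Assumption 2.** *The columns of $W=[w_1,\dots,w_n]$ are independent, and every $F$ that is 1-Lipschitz for $\|\cdot\|_F$ satisfies $\mathbb P(|F(W)-\mathbb EF(W)|\ge s)\le2e^{-s^2/2\sigma^2}$.*

This inequality holds for $\sigma$-Lipschitz images of a standard Gaussian vector. The number of distinct column laws is not restricted.

**Assumption 3.** *The function $u:[0,\infty)\to(0,\infty)$ is continuous and* stable*: $\psi(t)=tu(t)$ is nondecreasing and $u(t)/t$ is nonincreasing. Moreover $\sup\psi<1$.*

These are the conditions of [1], and $\hat C$ then exists and is unique. They imply $u(t)\asymp1/(1+t)$. Stability means being 1-Lipschitz for the semi-metric
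$$d_s(a,b)=\frac{|a-b|}{\sqrt{ab}}=2\sinh\frac{|\log(a/b)|}2 .$$
We say that $u$ has a *corner* if its one-sided derivatives exist and differ at some $t_0>0$. Huber's weights $\min(a,\kappa/t)$, used in the simulations of [1], have one.

Assumptions 1–3 hold throughout. Constants in $\lesssim$ and $\asymp$ may depend on $u,\gamma,\sigma,K$ and on the spectral parameter $z>0$.

Set
$$t_{ij}=\tau_{ij}/n,\qquad T_i=\mathrm{Diag}(t_{ij})_{j\le p},\qquad y_i=T_i^{1/2}w_i,\qquad S_i=\mathbb E\,y_iy_i^T .$$
Let $\eta$ be the inverse of $t\mapsto t/(1-\psi(t))$, and put $\varphi=\psi\circ\eta$. The equivalent of [1, 2] is defined by
$$\tilde R_z=\Big(zI_p+\sum_i\frac{a_iS_i}{1+a_i\Lambda_i^z}\Big)^{-1},\qquad \Lambda^z_i=\operatorname{Tr}(S_i\tilde R_z),\qquad a_i=u(\eta(\Lambda_i^\gamma)).\tag{1}$$
Solutions exist by Brouwer's theorem, and our arguments apply to any solution. We compare
$$m(z)=\tfrac1p\operatorname{Tr}(\hat C+zI_p)^{-1}\qquad\text{with}\qquad\tilde m(z)=\tfrac1p\operatorname{Tr}\tilde R_z .$$

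**Definition 1.** *An* allocation *is a pair of arrays $0\le f_{ij}\le e_{ij}\le t_{ij}$ such that, for all $i$ and $j$,*
$$\sum_je_{ij}\le1,\qquad\sum_ie_{ij}\le1,\qquad\sum_j\frac{f_{ij}^2}{e_{ij}t_{ij}}\le1\qquad(0/0=0).$$
*We let $\chi(\tau)$ be the maximum of $\sum_{i,j}f_{ij}$ over allocations.*

One should read $e_{ij}$ as a variance given to the entry $y_{ij}$, and $f_{ij}$ as the part of it that a latent variable modulates. The last constraint keeps the modulation Lipschitz.

**Definition 2.** *A* cover *is a pair $\lambda\in(0,1]^n$, $\mu\in[0,1]^p$ such that, whenever $\lambda_i<1$,*
$$\sum_{j:\ \mu_j<1}\Big(\frac{t_{ij}}{\lambda_i}-\lambda_i-\mu_j\Big)_+^2\le1 .$$
*Its cost is $\sum\lambda_i+\sum\mu_j$. We let $\chi^*(\tau)$ be the infimum of the costs.*

**Proposition 1.** $\chi^*\le8\chi$.

*Proof.* The program defining $\chi$ is convex and strictly feasible. By Lagrange duality, writing $f=\theta e$, there are multipliers $\alpha_i,\beta_i,\beta'_j\ge0$ with
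$$\chi=\sum_i(\alpha_i+\beta_i+\pi_i)+\sum_j\beta'_j,\qquad \pi_i=\sum_jt_{ij}\max_{0\le\theta\le1}\Big(\theta-\alpha_i-\beta'_j-\frac{\beta_i\theta^2}{t_{ij}}\Big)_+ .$$
For $\varepsilon>0$ put $b_i=\alpha_i+\beta_i+\pi_i+\varepsilon$, $\lambda_i=\min(1,8b_i)$ and $\mu_j=\min(1,8\beta_j')$.

Suppose $\lambda_i,\mu_j<1$ and take $\theta=\min(1,t_{ij}/2b_i)$. The $j$-th term of $\pi_i$ is then at least $t_{ij}(\theta/2-b_i-\beta'_j)_+$. If $\theta=1$, this is at least $t_{ij}/4$, which forces $t_{ij}\le4b_i$. So $\theta/2\ge t_{ij}/\lambda_i$ in all cases, and
$$b_i\ge\pi_i\ge\lambda_i\sum_{j:\ \mu_j<1}(t_{ij}/\lambda_i-\lambda_i-\mu_j)_+^2 .$$
Thus $(\lambda,\mu)$ is a cover, of cost at most $8(\chi+n\varepsilon)$. □

The next two theorems are proved in Sections 4 and 5.

**Theorem 1.** *Let $r$ be the dimension of the span of the means $\mathbb Ex_i$. For every $z>0$,*
$$\mathbb E|m(z)-\tilde m(z)|\lesssim\frac{\chi^*(\tau)+r}{n}.$$

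**Theorem 2.** *Suppose that $u$ has a corner. There are $c,\sigma_0,n_0>0$, depending only on $u,\gamma,K$, with the following property. For $n\ge n_0$ and every profile, there exist two matrices $W^0,W^1$ such that:*

- *both are $\sigma_0$-Lipschitz images of a standard Gaussian vector, with independent centered columns;*
- *the $i$-th columns of $W^0$ and $W^1$ have the same covariance, for every $i$;*
- *the corresponding Stieltjes transforms satisfy $|\mathbb Em^0(\gamma)-\mathbb Em^1(\gamma)|\ge c\,\chi(\tau)/n$.*

Define the minimax error
$$\mathcal E(\tau)=\inf_\Phi\ \sup_W\ \mathbb E\,|m(\gamma)-\Phi(S_1,\dots,S_n)|,$$
where $\Phi$ is any function and $W$ ranges over centered matrices satisfying Assumption 2. Any $\Phi$ takes the same value on $W^0$ and $W^1$, so the three results above give the following.

**Corollary 1.** *If $u$ has a corner, $\sigma\ge\sigma_0$ and $n\ge n_0$, then uniformly over all profiles*
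$$\mathcal E(\tau)\asymp\chi(\tau)/n\asymp\chi^*(\tau)/n ,$$
*and the equivalent (1) attains this order.*

## 3. THE SEMI-METRIC AND THE REDUCTION TO FIXED WEIGHTS

The Lipschitz constant of the fixed point map may approach 1 when the profile is unbounded. We therefore use estimates that do not involve it. The starting point is a summed form of the Cauchy–Schwarz argument in [2, Lemma 3.2].

For positive weights $a$, write $Q(a)=(\gamma I_p+\sum a_iy_iy_i^T)^{-1}$ and $\Delta_i(a)=y_i^TQ(a)y_i$.

**Proposition 2.** *Let $y_1,\dots,y_n$ be any vectors, $s_i\ge0$ and $a_i=u(s_i)$. With a constant depending only on $u$ and $\gamma$,*
$$\|(\hat C+\gamma I_p)^{-1}-Q(a)\|_1\lesssim\sum_ia_i|\Delta_i(a)-s_i| .$$

*Proof.* Discard the zero vectors.

*Step 1: two weight vectors.* For arbitrary positive $a,a'$ we have
$$Q-Q'=\sum_k(a_k'-a_k)Qy_ky_k^TQ',\qquad \gamma\|Qy_k\|^2+\sum_ia_i(y_i^TQy_k)^2=\Delta_k .$$
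The second identity and Cauchy–Schwarz give
$$\gamma\|Qy_k\|\|Q'y_k\|+\sum_i\sqrt{a_ia_i'}\,|y_i^TQy_k||y_i^TQ'y_k|\le\sqrt{\Delta_k\Delta_k'} .$$
Multiply by $|a_k-a_k'|$, sum over $k$, and use the first identity:
$$\gamma\|Q-Q'\|_1\le\sum_i\sqrt{a_ia_i'\Delta_i\Delta_i'}\,\big[d_s(a_i,a_i')-d_s(\Delta_i,\Delta_i')\big].\tag{2}$$

*Step 2: changing the weight function.* Let $v_1,\dots,v_n$ be bounded positive stable functions on $(0,\infty)$. Put $v_i^\theta=(1-\theta)u+\theta v_i$, which is stable for $\theta\in[0,1]$.

The system $a_i=v_i^\theta(\Delta_i(a))$ has a solution by Brouwer's theorem, in a compact subset of $(0,\infty)^n$ independent of $\theta$. The solution is unique by (2), hence uniformly continuous in $\theta$. For the solutions at $\theta$ and $\theta'$, stability gives
$$|\log(a_i/a_i')|\le|\log(\Delta_i/\Delta_i')|+|\log(v_i^\theta(\Delta_i')/v_i^{\theta'}(\Delta_i'))| .$$
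As $\theta-\theta'\to0$, the $i$-th term of (2) is therefore at most $(1+o(1))|\theta-\theta'|\,\Delta_i'|v_i-u|(\Delta_i')$, uniformly. Summing over fine partitions of $[0,1]$,
$$\gamma\|Q^{\theta=0}-Q^{\theta=1}\|_1\le\sum_i\sup_{t>0}t\,|v_i(t)-u(t)| .\tag{3}$$

*Step 3: choice of $v_i$.* Return to $a_i=u(s_i)$, and write $\Delta=\Delta_i(a)$, dropping the index. Let
$$v(t)=\operatorname{median}\{u(t),\ at/\Delta,\ a\Delta/t\}.$$
This function is bounded, positive and stable, and $v(\Delta)=a$. So the left side of (3) is $\gamma\|(\hat C+\gamma I_p)^{-1}-Q(a)\|_1$. It remains to show that $\sup t|v-u|\lesssim a|\Delta-s|$.

Since $a\Delta\le1$, the supremum is at most 1. This settles the case $|\Delta-s|\ge(1+s)/2$.

Otherwise $1+\Delta\asymp1+s$, so $u(t)\le La$ for all $t\ge\Delta$, with a constant $L\ge1$. Stability then gives $\Delta|a-u(\Delta)|\le La|\Delta-s|$. It also shows that replacing $a$ by $u(\Delta)$ in the median yields $u$ itself. Hence, for $t\le L\Delta$,
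$$t|v-u|\le L^2\Delta|a-u(\Delta)| .$$
For $t>L\Delta$ we have $v=\max(u,a\Delta/t)$, so $t|v-u|=(a\Delta-\psi(t))_+\le\Delta|a-u(\Delta)|$. □

From now on $a$ is the deterministic vector in (1). **We absorb it into the data**, replacing $y_i$ by $\sqrt{a_i}\,y_i$ and $S_i$ by $a_iS_i$. For positive semidefinite $A_1,\dots,A_n$, let
$$h_i(A)=\operatorname{Tr}\Big(A_i\big(zI_p+\textstyle\sum_kA_k\big)^{-1}\Big).$$
With $Y=[y_1,\dots,y_n]$ and $Q=(zI_p+YY^T)^{-1}$, the random family $(y_iy_i^T)$ gives $h_i=y_i^TQy_i$. The numbers $\delta_i=1/(1+a_i\Lambda_i^z)$ solve
$$\delta_i+h_i(\delta S)=1,\qquad \delta S=(\delta_kS_k)_k.\tag{4}$$
Put $\tilde h_i=1-\delta_i$ and $\mathcal D_z=\sum_i\mathbb E|h_i-\tilde h_i|$.

We have $\sum h_i=p-z\operatorname{Tr}Q$ and $\sum\tilde h_i=p-z\operatorname{Tr}\tilde R_z$. For $s_i=\eta(\Lambda_i^\gamma)$, the sum in Proposition 2 equals $\sum|h_i-\tilde h_i|$ at $z=\gamma$. By the resolvent identity, passing from $\gamma$ to $z$ multiplies the nuclear norm in Proposition 2 by at most $\max(1,\gamma/z)^2$. Therefore
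$$p\,\mathbb E|m(z)-\tilde m(z)|\lesssim\mathcal D_\gamma+\mathcal D_z .\tag{5}$$

**Lemma 1.**

*(a) Suppose all $h_i(A)\le1$. Form $A'$ by setting $d$ of the matrices to zero and replacing the others by $PA_iP$, where $P$ is an orthogonal projection of corank $d'$. Then $\sum|h_i(A)-h_i(A')|\le2d+d'$.*

*(b) If $\delta$ solves (4), then $\sum|\delta_i-\delta_i'|\le\sum|\delta_i'+h_i(\delta'S)-1|$ for every positive $\delta'$.*

*Proof.* Increasing $A_k$ decreases $h_i$ for $i\ne k$, and increases $\sum_ih_i$.

(a) After the deletion, the remaining $h_i$ increase, by at most $d$ in total. Next, $P(zI_p+PBP)^{-1}P\preceq(zI_p+B)^{-1}$ for $B\succeq0$, so the projection decreases every $h_i$. The total decrease is at most $d'$ by eigenvalue interlacing.

(b) We argue as in [9]. Let $J=\{i:\delta_i>\delta_i'\}$ and $\delta''=\max(\delta,\delta')$. The two monotonicity properties give
$$\sum_Jh_i(\delta S)\ge\sum_Jh_i(\delta''S)\ge\sum_Jh_i(\delta'S).$$
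Hence $\sum_J(\delta_i-\delta_i')\le\sum_J(1-\delta_i'-h_i(\delta'S))$. The set $\{\delta_i<\delta_i'\}$ is treated symmetrically. □

Let $Q_i$ be $Q$ with $y_i$ removed, and let $q_i=y_i^TQ_iy_i$. Then $Q_iy_i=(1+q_i)Qy_i$ and $h_i=1-1/(1+q_i)$. Set
$$\bar Q=\mathbb EQ,\qquad\bar Q_i=\mathbb EQ_i,\qquad\delta_i'=\frac1{1+\mathbb Eq_i},\qquad\zeta_i=\delta_i'-\frac1{1+q_i}.$$
The Sherman–Morrison formula gives $0\preceq\bar Q_i-\bar Q\preceq\mathbb E[Q_iS_iQ_i]$.

**Lemma 2.** *Let $R'=(zI_p+\sum\delta_i'S_i)^{-1}$ and $\mathcal R=R'^{-1}\bar Q-I_p$. Then*
$$\mathcal R=\sum_i\Big(\delta_i'S_i(\bar Q-\bar Q_i)+\mathbb E[\zeta_iy_iy_i^TQ_i]\Big),\tag{6}$$
$$\mathcal D_z\le\sum_i\Big(\mathbb E|\zeta_i|+\delta_i'\operatorname{Tr}S_i(\bar Q_i-\bar Q)\Big)+\|\bar Q^{1/2}\mathcal R\bar Q^{-1/2}\|_1 .\tag{7}$$

*Proof.* Taking expectations in $I_p=zQ+\sum y_iy_i^TQ_i/(1+q_i)$ gives (6).

Next, $|h_i-\tilde h_i|\le|\zeta_i|+|\delta_i-\delta_i'|$, and Lemma 1(b) gives
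$$\sum|\delta_i-\delta_i'|\le\sum\delta_i'|\operatorname{Tr}S_i(\bar Q_i-R')| .$$
Every matrix $B=\sum\pm\delta_i'S_i$ satisfies $\|R'^{1/2}BR'^{1/2}\|\le1$. Hence
$$\sum\delta_i'|\operatorname{Tr}S_i(\bar Q-R')|\le\|R'^{-1/2}\bar QR'^{-1/2}-I_p\|_1 .$$
This last matrix has the same eigenvalues as the symmetric matrix $\bar Q^{1/2}\mathcal R\bar Q^{-1/2}$. □

## 4. FROM A COVER TO AN ESTIMATE OF $\hat C$

We need two standard consequences of concentration. The first follows the idea of [10].

**Lemma 3.** *Let $F$ be a function of some of the columns of $W$.*

*(a) If $F$ is $C^1$ and $\|\nabla F\|\le H$, where $H$ is $L$-Lipschitz, then $\|F-\mathbb EF\|_{L^4}\lesssim\mathbb EH+L$.*

*(b) If $\log F$ is $O(1)$-Lipschitz, then $\|F\|_{L^4}\lesssim\mathbb EF$ and $\|1/F\|_{L^4}\lesssim1/\mathbb EF$.*

*Proof.* (a) The set $\{F\le\operatorname{Med}F,\ H\le4\mathbb EH\}$ has probability at least $1/4$. The distance $D$ to it therefore has bounded moments. Integrating along a segment gives $F-\operatorname{Med}F\le(4\mathbb EH+LD)D$. The same argument applies to $-F$.

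(b) The variable $\log F-\mathbb E\log F$ is sub-Gaussian. □

*Proof of Theorem 1.* Fix a cover $(\lambda,\mu)$. By (5), it suffices to prove $\mathcal D_z\lesssim\sum\lambda_i+\sum\mu_j+r$.

*Step 1: truncation.* Fix a small constant $c_0$ and delete the data with $\lambda_i\ge c_0$. Let $P$ project orthogonally to the means and to the coordinate axes with $\mu_j=1$, and apply it to the remaining data.

By Lemma 1(a), the vector $h$ changes in $\ell^1$ by $O(\sum\lambda_i+\sum\mu_j+r)$. The same holds for $\tilde h$: by (a), the old $\delta$ solves the new system (4) up to this error, and (b) applies.

We may thus assume that $y_i=PT_i^{1/2}w_i$, with $W$ centered and still $O(1)$-concentrated, and that $t_{ij}=0$ when $\mu_j=1$. With $M=\mathrm{Diag}(\mu)$, the cover condition reads
$$T_i\preceq\lambda_i(\lambda_iI_p+M+E_i),\qquad\|E_i\|_F\le1 .\tag{8}$$
So $\|T_i\|\le3\lambda_i$. Concentration bounds the covariance of $w_i$, hence $S_i\preceq O(1)PT_iP$. We choose $c_0$ so that $W\mapsto Y$ is 1-Lipschitz and $\|S_i\|\le z/2$. All the resolvents commute with $P$.

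For $v\ne0$,
$$1/(v^TQv)=\min\{z\|x\|^2+\|Y^Tx\|^2:\ v^Tx=1\}.$$
It follows that $\log(v^TQv)$ is $2/\sqrt z$-Lipschitz in $Y$. The same argument applies to $v^TQ_iv$ and to $1/(1+q_i)=z[(zI_n+Y^TY)^{-1}]_{ii}$. Lemma 3(b) thus applies to all three.

*Step 2: fluctuations of $q_i$.* Put $\varepsilon_i=\lambda_i+\mathbb E\|M^{1/2}Qy_i\|^2$. We claim that
$$\|q_i-\mathbb Eq_i\|_{L^4}\lesssim(1+\mathbb Eq_i)\,\varepsilon_i .\tag{9}$$
Drop the index $i$. Write $G=Q_i$, write $Y'$ for the other columns, and let $N=\|T^{1/2}GS^{1/2}\|_F$. Then $N$ is an $O(\lambda)$-Lipschitz function of the other columns. Since $\|G^{1/2}Y'\|\le1$ and $S\preceq O(1)PTP$,
$$\|GSGY'\|_F+\|GSG\|_F\lesssim\|G^{1/2}SG^{1/2}\|_F=\|S^{1/2}GS^{1/2}\|_F\lesssim N .\tag{10}$$

Given $G$, the gradient of $q$ in $w$ is $2T^{1/2}Gy$. Its norm is $O(\lambda)$-Lipschitz and has mean at most $2N$. The conditional mean of $q$ is $\operatorname{Tr}SG$, whose gradient in $Y'$ is $-2GSGY'$. Two applications of Lemma 3(a) give
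$$\|q-\mathbb Eq\|_{L^4}\lesssim\|N\|_{L^4}+\lambda\lesssim\mathbb EN+\lambda .$$

Let $B=(\lambda I_p+M)^{1/2}$, and let $\mathbb E_y$ denote expectation given $G$. By (8) and (10),
$$N^2=\operatorname{Tr}(TGSG)\lesssim\lambda\,\mathbb E_y\|BGy\|^2+\lambda N .$$
The function $\|BGy\|$ is $O(\sqrt\lambda)$-Lipschitz in $w$, so its conditional variance is $O(\lambda)$. Hence $N\lesssim\lambda+\sqrt\lambda\,\mathbb E_y\|BGy\|$. Finally, $Gy=(1+q)Qy$ and $\|Qy\|^2\le1/z$ give
$$\mathbb E\|BGy\|\le\|1+q\|_{L^2}\big(\mathbb E\|BQy\|^2\big)^{1/2}\lesssim(1+\mathbb Eq)\sqrt{\varepsilon}.$$
This proves (9). By Hölder's inequality and Lemma 3(b), it follows that $\|\zeta_i\|_{L^2}\lesssim\delta_i'\varepsilon_i$.

*Step 3: the terms of (7).* We have $\bar Q_i-\bar Q\preceq(\|S_i\|/z)\bar Q_i$. Thus $\bar Q_i\preceq2\bar Q$ and $\bar Q_i-\bar Q\preceq O(\lambda_i)\bar Q$. Since $\delta_i'\operatorname{Tr}S_i\bar Q\le1$,
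$$\delta_i'\operatorname{Tr}S_i(\bar Q_i-\bar Q)+\delta_i'\|\bar Q^{1/2}S_i(\bar Q_i-\bar Q)\bar Q^{-1/2}\|_1\lesssim\lambda_i .$$

For the other term of (6), take a deterministic $U$ with $\|U\|\le1$ and set $v=\bar Q^{-1/2}U\bar Q^{1/2}y_i$. Then
$$\operatorname{Tr}\big(U\bar Q^{1/2}y_iy_i^TQ_i\bar Q^{-1/2}\big)=y_i^TQ_iv,\qquad v^T\bar Q_iv\le2y_i^T\bar Qy_i\le2\,\mathbb E[q_i\mid y_i].$$
Lemma 3(b), applied given $y_i$, yields $\|v^TQ_iv\|_{L^2}\lesssim\|q_i\|_{L^2}$. Since $(y_i^TQ_iv)^2\le q_i\,v^TQ_iv$, we get $\|y_i^TQ_iv\|_{L^2}\lesssim1/\delta_i'$. Taking the supremum over $U$,
$$\|\bar Q^{1/2}\,\mathbb E[\zeta_iy_iy_i^TQ_i]\,\bar Q^{-1/2}\|_1\lesssim\varepsilon_i .$$

Altogether,
$$\mathcal D_z\lesssim\sum_i\varepsilon_i=\sum_i\lambda_i+\mathbb E\operatorname{Tr}(MQYY^TQ)\le\sum_i\lambda_i+\frac1z\sum_j\mu_j .\qquad\square$$

## 5. FROM AN ALLOCATION TO TWO DIFFERENT SPECTRA

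The idea is to place many data exactly at the corner of $u$. There, a symmetric modulation has a first-order effect instead of averaging out.

*Proof of Theorem 2.* Here $z=\gamma$ and $\varepsilon>0$ is a small parameter. The letter $C$ denotes constants depending only on $u$ and $\gamma$.

Stability makes $\psi$ Lipschitz, and $\eta$ is 1-Lipschitz, so $\varphi$ is Lipschitz. At $\Lambda_0=t_0/(1-\psi(t_0))$ its one-sided derivatives are
$$\varphi'_\pm=\frac{(1-\psi(t_0))^2\,\psi'_\pm(t_0)}{1-\psi(t_0)+t_0\psi'_\pm(t_0)},$$
and they differ. The function
$$\tilde u(x)=\frac{\varphi(x)}x=\frac{u(\eta(x))}{1+xu(\eta(x))}$$
is bounded, and hence satisfies $|\tilde u(x)-\tilde u(\Lambda_0)|\le C|x-\Lambda_0|$.

*Step 1: the two laws.* Take an optimal allocation $(e^*,f^*)$. Keep the $l=\min(n,\lfloor\varepsilon p\rfloor)$ indices $i$ with the largest $\sum_jf^*_{ij}$, and set the other columns to zero. Sums over $i$ now run over the kept indices.

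For $b\in[0,2\gamma\Lambda_0]^l$ define
$$e_{ij}=\varepsilon e_{ij}^*+\frac{b_i}p,\qquad R_j^0=\Big(\gamma+\tilde u(\Lambda_0)\sum_ie_{ij}\Big)^{-1}.$$
Then
$$\sum_je_{ij}\le C,\qquad\sum_ie_{ij}\le C\varepsilon,\qquad\|e_i\|\le C\sqrt\varepsilon,\tag{11}$$
where $e_i=(e_{ij})_j$. For small $\varepsilon$ we have $R_j^0\in[1/2\gamma,1/\gamma]$. The map
$$b\longmapsto\Big(\frac{\Lambda_0-\varepsilon\sum_je^*_{ij}R_j^0}{p^{-1}\sum_jR_j^0}\Big)_i$$
then preserves the box. Choose $b$ to be a fixed point, so that $\sum_je_{ij}R_j^0=\Lambda_0$ for every $i$.

Put
$$f_{ij}=\frac12\Big(\varepsilon f_{ij}^*+\frac{e_{ij}^2}{\|e_i\|}\Big)\le e_{ij},\qquad\Gamma=\sum_{i,j}f_{ij}.$$
We have
$$\Gamma\ge\frac{\varepsilon l}{2n}\chi,\qquad\Gamma\ge\frac12\sum_i\|e_i\|,\qquad\sum_jf_{ij}\le C\sqrt\varepsilon .\tag{12}$$
Since $t_{ij}\ge1/n$, we also have $e_{ij}\le CKt_{ij}$ and $\sum_jf_{ij}^2/(e_{ij}t_{ij})\le CK$.

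Let the $\xi_i$ be standard Gaussians clipped to $[-\frac12,\frac12]$. Let the $\omega_{ij}$ be copies of an odd Lipschitz function of a standard Gaussian with
$$|\omega|\le2,\qquad\mathbb E\omega^2=1,\qquad\operatorname{Var}(\omega^2)\le\varepsilon .$$
A normalized steep clipping has these properties. All these variables are independent. For $\theta\in\{0,1\}$ define
$$w_{ij}^\theta=\sqrt{s_{ij}/t_{ij}}\ \omega_{ij},\qquad s_{ij}=e_{ij}+\theta\xi_if_{ij}\in[\tfrac12e_{ij},\tfrac32e_{ij}].$$
The columns are independent and centered, and their covariances do not depend on $\theta$. Moreover,
$$|\partial w_{ij}^\theta/\partial\omega_{ij}|^2\le CK,\qquad\|\partial w_i^\theta/\partial\xi_i\|^2\le2\sum_j\frac{f_{ij}^2}{e_{ij}t_{ij}}\le CK .$$
So $W^\theta$ is a Lipschitz image of a Gaussian vector, with a constant depending only on $u,\gamma,K,\varepsilon$.

*Step 2: conditionally on $\xi$, the equivalent is accurate.* Fix $\xi$, and form (1) with the conditional covariances $S_i=\mathrm{Diag}(s_i)$. We show that
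$$\mathcal D_\gamma\le C\sqrt\varepsilon\,\sum_i\|s_i\| .\tag{13}$$
Absorbing the bounded weights $a_i$ preserves the bounds (11) for $s$. In particular $\|y_i\|\le C$ and $q_i\le C$.

As before, let $G=Q_i$ and let $Y'$ be the other columns. Put $Z=GY'Y'^TG$. Both $(I_p/\gamma-G)^2$ and $Z^2$ are at most $Y'Y'^T/\gamma^3$. Their diagonal entries therefore have expectation at most $C\varepsilon$. Now
$$\operatorname{Var}(q_i\mid G)=\operatorname{Var}(\omega^2)\sum_js_{ij}^2G_{jj}^2+2\sum_{j\ne k}s_{ij}s_{ik}G_{jk}^2\le C\varepsilon\|s_i\|^2+2\sum_js_{ij}^2\big[(I_p/\gamma-G)^2\big]_{jj}.$$
Removing a further column $y_k$ changes $\operatorname{Tr}S_iG$ by at most $Cy_k^TGS_iGy_k$. By the Efron–Stein inequality,
$$\operatorname{Var}(\operatorname{Tr}S_iG)\le C\,\mathbb E\|Y'^TGS_iGY'\|_F^2=C\,\mathbb E\operatorname{Tr}(S_iZS_iZ)\le C\,\mathbb E\operatorname{Tr}(S_i^2Z^2)\le C\varepsilon\|s_i\|^2 .$$
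Thus $\mathbb E|\zeta_i|\le\mathbb E|q_i-\mathbb Eq_i|\le C\sqrt\varepsilon\|s_i\|$, and $\|\mathbb E[\zeta_iy_iy_i^TG]\|_1$ obeys the same bound.

Changing the sign of a row of $Y$ preserves its law. So $\bar Q$, $\bar Q_i$ and $\mathcal R$ are diagonal, and the conjugation in (7) has no effect. Finally,
$$\|S_i(\bar Q_i-\bar Q)\|_1=\operatorname{Tr}S_i(\bar Q_i-\bar Q)\le\mathbb E\operatorname{Tr}(S_iGS_iG)\le C\|s_i\|^2\le C\sqrt\varepsilon\|s_i\| .$$
Lemma 2 now gives (13).

*Step 3: the equivalent feels the modulation.* Return to the unweighted $s_{ij}$. System (1) at $z=\gamma$ reads $\tilde R_\gamma=\mathrm{Diag}(R_j)$, with
$$R_j=\Big(\gamma+\sum_is_{ij}\tilde u(\Lambda_i)\Big)^{-1},\qquad\Lambda_i=\sum_js_{ij}R_j,\qquad p-\gamma\operatorname{Tr}\tilde R_\gamma=\sum_i\varphi(\Lambda_i).$$
Let $g_i=\sum_jf_{ij}R_j^0$. Then $\Gamma/2\gamma\le\sum g_i\le\Gamma/\gamma$ and $g_i\le C\sqrt\varepsilon$. By the choice of $b$,
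$$\Lambda_i-\Lambda_0-\theta\xi_ig_i=\sum_js_{ij}(R_j-R_j^0).$$
Let $V$ be the sum over $i$ of the absolute values of the left side. By (11),
$$V\le C\varepsilon\sum_j|R_j-R_j^0|\le C\varepsilon\Big(\sum_i|\Lambda_i-\Lambda_0|+\Gamma\Big)\le C\varepsilon(V+\Gamma).$$
Hence $V\le C\varepsilon\Gamma$ for small $\varepsilon$. Combine this with (5), (12) and (13), and average over $\xi$:
$$\Big|p-\gamma p\,\mathbb Em^\theta(\gamma)-\sum_i\mathbb E\varphi(\Lambda_0+\theta\xi_ig_i)\Big|\le C\sqrt\varepsilon\,\Gamma .$$

Since $\xi_i$ is bounded and symmetric,
$$\mathbb E\varphi(\Lambda_0+\xi_ig_i)-\varphi(\Lambda_0)=g_i\big[(\varphi'_+-\varphi'_-)\,\mathbb E(\xi_i)_++o(1)\big],$$
uniformly in $i$ as $\varepsilon\to0$. Fix $\varepsilon$ small enough in terms of $u$ and $\gamma$. Subtracting the cases $\theta=0$ and $\theta=1$ then gives $p\,|\mathbb Em^0(\gamma)-\mathbb Em^1(\gamma)|\ge\Gamma/C$. The first inequality of (12) completes the proof. □

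## 6. LEFT AND RIGHT SCALINGS, AND THE LIMIT OF CONSISTENCY

The program can be solved for the models proposed in [1].

**Corollary 2.** *Assume the hypotheses of Corollary 1.*

*(a) If $\tau_{ij}=\tau_i$, then $\displaystyle\mathcal E\asymp\frac1n\sum_i\min\big(1,\sqrt{\tau_i/n}\big)$.*

*(b) If $\tau_{ij}=\tau'_j$ with $\tau'_1\ge\dots\ge\tau'_p$, then $\displaystyle\mathcal E\asymp\frac1n\min_{0\le d\le p}\Big[d+\Big(\sum_{j>d}\tau_j'\Big)^{1/2}\Big]$.*

*(c) Let $\tau_{ij}=(n/i)^A(p/j)^B$ with fixed $A,B>0$, and put $\nu=B+\max(1,A)$. If $\nu<2$, then $\mathcal E\asymp n^{-1/2}$. If $\nu>2$ and $A\ne1$, then $\mathcal E\asymp n^{-1/\nu}$. The constants also depend on $A$ and $B$.*

*Proof.* We exhibit a cover and an allocation in each case. In (a) and (b), the allocation has $e_{ij}=1/\max(n,p)$.

(a) Take $\lambda_i=\min(1,\sqrt{\tau_i/n})$, $\mu=0$ and $f_{ij}=\lambda_ie_{ij}$.

(b) For $d<p$ let $H=(\sum_{j>d}\tau_j')^{1/2}$. Take $\lambda_i=\min(1,H/n)$, $\mu_j=1$ for $j\le d$, and $\mu_j=\min(1,\tau_j'/H)$ for $j>d$. This cover costs at most $d+2H$. For $d=p$, take $\mu=1$ and let $\lambda\to0$.

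Conversely, $f_{ij}=\theta_je_{ij}$ with $\theta_j\in[0,1]$ is an allocation whenever $\sum\theta_j^2/\tau_j'\le1$. Its value is of order $V=\sum\theta_j$. If $\theta=1$ is admissible, we are done. Otherwise take $\theta_j=\min(1,\tau_j'/L)$, with $L$ chosen to give equality. Then $L\le V$. The number $d=\#\{j:\tau_j'>L\}$ satisfies $d\le V$ and $\sum_{j>d}\tau_j'\le LV\le V^2$.

(c) Suppose $t_{ij}=\lambda_i^{2-\vartheta}\mu_j^\vartheta$ for some $\vartheta\in(0,1]$. Then $t_{ij}\le\lambda_i(\lambda_i+\mu_j)$, so capping $\lambda$ and $\mu$ at 1 gives a cover. Put $\rho=n^{-1/\nu}$, $x=i/n$ and $y=j/p$, and choose as follows.

| Case | $\vartheta$ | $\lambda_i$ | $\mu_j$ | Cost |
|---|---|---|---|---|
| $\nu<2$ | $B<\vartheta<2-A$ | $n^{-1/2}x^{-A/(2-\vartheta)}$ | $n^{-1/2}y^{-B/\vartheta}$ | $O(\sqrt n)$ |
| $\nu>2,\ A>1$ | $2-A<\vartheta<B$ | $(\rho/x)^{A/(2-\vartheta)}$ | $(\rho/y)^{B/\vartheta}$ | $O(n\rho)$ |
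| $\nu>2,\ A<1$ | $1$ | $\rho x^{-A}$ | $(\rho/y)^B$ | $O(n\rho)$ |

Since $\chi$ is increasing in $\tau$, part (a) gives $\chi\gtrsim\sqrt n$ for every profile. For $\nu>2$, let $d=\lfloor\rho\min(n,p)\rfloor$, with $l=d$ if $A>1$ and $l=n$ if $A<1$. On the block $i\le l$, $j\le d$ we have $t_{ij}\ge d/l$. So $e=f=1/l$ on this block, and zero elsewhere, is an allocation of value $d$. □

Taking $\tau_i=(n/i)^{1/\alpha}$ in (a) and $\tau_j'=(p/j)^{1/\alpha}$ in (b) gives the exponents announced in the introduction.

By (a), the rate $n^{-1/2}$ holds exactly when the average of $\sqrt{\min(\tau_i,n)}$ is bounded. For the Stieltjes transform, the moment condition of [2] can thus be weakened enough to include Cauchy scales.

Whether the error tends to zero does not depend on the corner. For a sequence of profiles, let $L_n(\varepsilon)$ be the largest number of entries $\tau_{ij}\ge\varepsilon n$ with no two in the same row or column.

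**Theorem 3.** *Let $u$ satisfy Assumption 3. The following are equivalent.*

*(i) $L_n(\varepsilon)=o(n)$ for every $\varepsilon>0$.*

*(ii) $\mathcal E(\tau)\to0$ for every fixed $\sigma$.*

*When they hold, $\mathbb E|m(z)-\tilde m(z)|\to0$ for centered data and every $z>0$.*

*Proof.* Assume (i). By König's theorem, $L_n(\varepsilon)$ rows and columns contain all the entries $\tau_{ij}\ge\varepsilon n$. Give these lines the value 1, and take $\lambda_i=\sqrt\varepsilon$ and $\mu_j=0$ elsewhere. This cover costs at most $L_n(\varepsilon)+n\sqrt\varepsilon$, so Theorem 1 gives (ii) and the last claim.

If (i) fails, then along a subsequence there are $cn$ such entries in distinct rows and columns. Put there independent copies $y_{ij}=\omega_i$ of an odd Lipschitz function of a Gaussian with unit variance, and put zeros elsewhere. Assumption 2 holds with a fixed $\sigma$, since $t_{ij}\ge\varepsilon$ on these entries.

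The equation for $\hat C$ decouples and gives $p-\gamma p\,m(\gamma)=\sum_i\varphi(\omega_i^2/\gamma)$. For Gaussian $\omega$, each term has the same mean $c_1>0$. If instead $\mathbb P(\omega\ne0)\le c_1/2$, the mean is at most $c_1/2$. The covariances agree in the two cases, so (ii) fails. □

The failure of the equivalent can also be seen inside the original model of [1].

**Proposition 3.** *Let $\tau_{ij}=n$. There are i.i.d. centered columns $w_i$, forming an $O(1)$-Lipschitz image of a Gaussian vector, for which $\liminf(\mathbb Em(\gamma)-\tilde m(\gamma))>0$. Their covariance $\Sigma$ can be chosen with $\operatorname{Tr}\Sigma\asymp p$, or equal to $\mathrm{Diag}(1/j)$.*

*Proof.* Let $\Sigma$ be diagonal, with $1/p\le\Sigma_{jj}\le1$ for all $j$ and $\Sigma_{jj}\le1/(\varepsilon p)$ for $j>\varepsilon p$. Both stated choices are of this form. Here $S_i=\Sigma$ in (1), so
$$\Lambda_i^\gamma\ge\frac p{\gamma p+n\sup u}.$$
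Therefore $p-\gamma p\,\tilde m(\gamma)=\sum\varphi(\Lambda_i^\gamma)\ge c_1n$, with $c_1>0$ independent of $\varepsilon$.

Take $\omega_{ij}$ as in Section 5. Take independent bounded Lipschitz functions $\rho_i$ of Gaussians, with $\mathbb E\rho_i^2=1$ and $\mathbb P(\rho_i\ne0)=\varepsilon$. Set $w_{ij}=\Sigma_{jj}^{1/2}\omega_{ij}$ for $j\le\varepsilon p$, and $w_{ij}=\Sigma_{jj}^{1/2}\rho_i\omega_{ij}$ for $j>\varepsilon p$. For fixed $\varepsilon$ this map is $O(1)$-Lipschitz, because $\sum_{j>\varepsilon p}\Sigma_{jj}\le1/\varepsilon$. But
$$p-\gamma p\,\mathbb Em(\gamma)\le\mathbb E\operatorname{rank}\hat C\le\varepsilon(p+n).$$
It suffices to take $\varepsilon$ small. □

This example satisfies Assumptions 1–6 of [1] with a single class. Corollary 1 of that paper therefore needs a further hypothesis, such as the one added in [2].

## 7. CONCLUDING REMARKS

Our rates are worst-case over all laws that concentration allows. The extremal laws depend on the profile, and put small variance where the scales are large. A particular law may behave better. In general the extremal laws also use many classes, as [2] permits. In Corollary 2(b) two classes suffice, one of them being the zero vector, because the allocation does not depend on $i$.

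Two questions remain open. For smooth $u$, Theorems 1 and 3 still hold, but the first-order effect used in Theorem 2 disappears, and we have not determined the optimal rate. We have also treated only the trace of the resolvent, and not the general linear functionals of [1, 2].
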